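# Fractal Deadlines for Linear Predefined-Time Distributed Observers with Unsynchronized Clocks

Claude

*Autonomous unpublished manuscript*

**Abstract.** A linear predefined-time distributed observer recovers a stationary target state exactly by means of a gain that diverges at a deadline. This work asks which gain schedules remain exact when each agent reads the schedule from its own clock. The setting is noise-free, with a fixed sensing digraph rooted at the target. Clock offsets range over an interval shorter than the horizon, and clock rates vary in $[1,K]$. Let $m$ be the size of the largest strongly connected group of agents. For $m\ge2$, the deadlines of an exact schedule must form an uncountable set of box dimension at least $1-1/m$, however small the offset range is. This dimension is attained with bounded corrections. We also determine the extra cost of drift. For $K>1$, the least achievable measure of the $r$-neighborhood of the deadline set is
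$$
r^{1/m}\exp\Big[\Big(\tfrac2m+o(1)\Big)\sqrt{(m-1)\log K\,\log(1/r)}\Big],
$$
in the sense of an upper limit as $r\to0$. The lower bound follows from a multiscale random construction of clocks that never reach a deadline together.

***Keywords***— Distributed observer, predefined-time convergence, clock drift, intersections of Cantor sets.

## 1. Introduction

Time-varying feedback can remove an error exactly at an instant chosen by the designer [2]. The method has been extended to consensus and containment [3] and to observers for equilibrium seeking [4]. Gopikannan, Kumar and Sinha [1] use it to spread a target's position from informed to uninformed agents over a directed graph. They shape the gain so that the corrections stay bounded. These networked designs evaluate every agent's gain at one shared time variable.

The limitations of the method have mostly been studied with a single clock. The work in [5] establishes sensitivity to measurement noise, and [6] gives conditions under which a linear system must become singular at the deadline. The authors of [7] prove that a gain envelope can support exact convergence if and only if its integral diverges. One singular instant therefore suffices. These results do not say whether any schedule stays exact when the agents disagree about the time.

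That question turns out to concern sets whose distorted copies always intersect. For translations, the exponent $1-1/m$ is familiar from the universal sets of Alon, Bukh and Sudakov [8]. Davies, Marstrand and Taylor [9], and later Molter and Yavicoli [10], constructed sets of Hausdorff dimension zero with strong intersection properties. Newhouse's thickness [11] gives a sufficient condition for robust intersection. To our knowledge, no sharp threshold on neighborhood size was known for distortions with a given bi-Lipschitz constant.

This paper treats the estimation layer of [1] with an arbitrary gain schedule. The vehicle model plays no role. The contributions are as follows.

We first show that exactness requires all agents of a strongly connected component to reach a singularity of the gain simultaneously. If the agents' graph has a cycle, arbitrarily small offsets therefore destroy the exactness of the observer in [1].

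We then restore exactness with a gain inversely proportional to the distance from a Cantor set. Its corrections are bounded uniformly over all admissible clocks.

The main result gives the least size of this set under bounded drift, including the constant in the correction to the power law. It is also a sharp threshold for the intersection of $m$ bi-Lipschitz copies of a compact subset of the line.

The lower bounds concern linear observers with scheduled scalar gains. They do not cover nonlinear feedback or the exchange of clock readings.

Section 2 formulates the problem and Section 3 solves it. Section 4 evaluates the results on the topologies of [1], and Section 5 concludes.

## 2. Background and Problem Formulation

Consider a target node $0$ and agents $1,\dots,N$. The constant weight $a_{ij}\ge0$ is positive when agent $i$ receives information from node $j\ne i$. Let $L$ be the reduced Laplacian, with $L_{ii}=\sum_{j\ne i}a_{ij}$ (including $j=0$) and $L_{ij}=-a_{ij}$. Let $m$ be the largest size of a strongly connected component of the agents' graph.

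**Assumption 1.** The sensing graph has a spanning tree rooted at node $0$.

Under this assumption, $L$ is a nonsingular M-matrix. We use the following standard facts [12]. The smallest real eigenvalue $\lambda$ of $L$ is positive, and $(L-\kappa I)^{-1}\ge0$ entrywise for $\kappa<\lambda$. For each strongly connected component $\mathcal C$, the principal submatrix $L_{\mathcal C}$ has a strictly positive inverse.

Fix a horizon $T$, an offset bound $0<\delta<T$, and a drift ratio $K\ge1$.

**Assumption 2.** The clock $\theta_i$ of agent $i$ satisfies $\theta_i(0)\in[0,\delta]$ and
$$
t-s\le\theta_i(t)-\theta_i(s)\le K(t-s),\qquad s\le t. \tag{1}
$$

Such clocks are called *admissible*. Let $x_i$ be one coordinate of agent $i$'s estimation error. With local clocks, the observer of [1] has the error dynamics
$$
\dot x_i=-g_i(t)(Lx)_i,\qquad g_i(t)=g(\theta_i(t)). \tag{2}
$$
In [1], $\theta_i(t)=t$. The gain there has the form $\beta/(t_p-t)+O(1)$ before the deadline $t_p$ and is constant afterwards. Here $\beta$ is three times the parameter of that name in [1].

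**Definition 1.** A *schedule* is a Borel function $g:[0,\delta+KT]\to[0,\infty]$ that is finite almost everywhere. Its *deadline set* $E$ is the compact set of points near which $g$ is not integrable. A *solution* of (2) is an absolutely continuous function on $[0,T]$ that satisfies (2) almost everywhere. The schedule is *exact* if, for all admissible clocks and all initial errors, there is a solution with $x(T)=0$.

We measure the size of a compact set $E$ by
$$
\mu_E(r)=\big|\{y\in\mathbb R:\operatorname{dist}(y,E)\le r\}\big|,
$$
where $|\cdot|$ denotes Lebesgue measure. The set has box dimension $d$ when $\mu_E(r)=r^{1-d+o(1)}$ as $r\to0$.

The following form of the maximum principle does not require integrable gains.

**Lemma 1.** *Let $A$ have nonpositive off-diagonal entries, and let $Av\ge\kappa v$ for a vector $v>0$ and a number $\kappa\ge0$. Let the $g_i\ge0$ be finite almost everywhere. Suppose that $y$ is absolutely continuous and $\dot y_i\le-g_i(Ay)_i$ almost everywhere. Then $W=\max\{0,\max_i y_i/v_i\}$ satisfies*
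$$
\dot W\le-\kappa\,(\min_i g_i)\,W\quad\text{almost everywhere.}
$$

*Proof.* The function $W$ is absolutely continuous. Consider an interior time at which $W$ and $y$ are differentiable and the hypothesis holds. If $W=0$, then $\dot W=0$. Otherwise, $\dot W=\dot y_i/v_i$ for a maximizing index $i$. Since $y\le Wv$ with equality at $i$, we have $(Ay)_i\ge W(Av)_i\ge\kappa Wv_i$. ∎

Taking $A=L$, $v=L^{-1}\mathbf 1$ and $\kappa=0$ shows that solutions of (2) are unique and preserve nonnegativity.

**Problem 1.** Under Assumptions 1 and 2, decide whether an exact schedule with bounded corrections $\dot x$ exists, and determine how small its deadline set can be.

## 3. Exact Estimation with Unsynchronized Clocks

We begin with the obstruction.

**Theorem 1 (Necessity of a Common Deadline).** *Let $\mathcal C$ be a strongly connected component. Fix a schedule and admissible clocks, and suppose that there is no $t\in[0,T]$ with $\theta_i(t)\in E$ for all $i\in\mathcal C$. Then every solution with $x(0)>0$ satisfies $x_{\mathcal C}(T)>0$.*

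*Proof.* By compactness, $[0,T]$ splits into finitely many closed intervals, on each of which $g_j$ is integrable for some $j\in\mathcal C$. Let $[t_0,t_1]$ be one of them, and suppose that $x_{\mathcal C}(t_0)>0$.

Put $u=L_{\mathcal C}^{-1}e_j>0$, where $e_j$ is the $j$th unit vector. Choose $c>0$ with $cu\le x_{\mathcal C}(t_0)$, and set
$$
y(t)=c\exp\Big(-\frac1{u_j}\int_{t_0}^t g_j\Big)u. \tag{3}
$$
For $i\ne j$, we have $(L_{\mathcal C}y)_i=0$ and $\dot y_i\le0$. Also $\dot y_j=-g_j(L_{\mathcal C}y)_j$. On the other hand, $x\ge0$ gives $\dot x_i\ge-g_i(L_{\mathcal C}x_{\mathcal C})_i$ for $i\in\mathcal C$.

Lemma 1, applied to $y-x_{\mathcal C}$, yields $x_{\mathcal C}(t_1)\ge y(t_1)>0$. Induction over the intervals completes the proof. ∎

The designer therefore needs a set that the clocks cannot avoid visiting together.

**Definition 2.** A closed null set $F\subset\mathbb R$ is an *$(m,K,\tau)$-rendezvous set* if the following holds. For every closed interval $J$ of length $\tau$ and any $m$ functions $\theta_i:J\to\mathbb R$ satisfying (1), there is $t\in J$ with $\theta_i(t)\in F$ for all $i$.

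**Theorem 2 (Exact Observer with Bounded Corrections).** *Let $F$ be an $(m,K,\tau)$-rendezvous set with $\tau=(T-\delta)/(4N)$, and let $E=F\cap[(T+\delta)/2,\ \delta+KT]$. For $\alpha\ge0$ and $\beta>K/\lambda$, the schedule*
$$
g(y)=\alpha+\frac{\beta}{\operatorname{dist}(y,E)} \tag{4}
$$
*is exact and has deadline set $E$. With $v=(L-\frac K\beta I)^{-1}\mathbf 1$, for all admissible clocks and almost all $t$,*
$$
\max_i\frac{|\dot x_i(t)|}{v_i}\le\Big(\alpha+\frac{2\beta}{T-\delta}\Big)\max_i\frac{|(Lx(0))_i|}{v_i}. \tag{5}
$$

*Proof.* The gain (4) is locally bounded off $E$ and is not integrable near any point of $E$. Thus its deadline set is $E$.

Put $\kappa=K/\beta$. For $\epsilon>0$, the function $h_i=\epsilon+1/g_i$ is positive and $\kappa$-Lipschitz. Let $x^\epsilon$ solve $h_i\dot x_i^\epsilon=-(Lx^\epsilon)_i$ with the given initial error. Its velocity $u=\dot x^\epsilon$ is Lipschitz and obeys $h_i\dot u_i=-\dot h_iu_i-(Lu)_i$. Therefore
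$$
\frac d{dt}|u_i|\le-\frac1{h_i}\big((L-\kappa I)|u|\big)_i\quad\text{almost everywhere.}
$$
By Lemma 1, $\max_i|u_i|/v_i$ is nonincreasing. Since $\operatorname{dist}(\theta_i(0),E)\ge(T-\delta)/2$, the bound (5) holds for $x^\epsilon$.

By the Arzelà–Ascoli theorem, a subsequence converges uniformly as $\epsilon\to0$ to a Lipschitz function $x$ satisfying (5). The times at which no clock reads a point of $E$ form an open set of full measure. On this set $1/h_i\to g_i$ locally uniformly, so $x$ solves (2).

Order the components $\mathcal C_1,\dots,\mathcal C_q$ so that information passes only from earlier to later ones. The interval $[(T+\delta)/2,T]$ contains $N$ disjoint closed intervals of length $\tau$. Hence there are times $0=t_0<t_1<\dots<t_q\le T$ with $\theta_i(t_l)\in E$ for all $i\in\mathcal C_l$.

Suppose that the errors of all earlier components vanish from $t_{l-1}$ onward. Then $x_{\mathcal C_l}$ obeys (2) with the matrix $L_{\mathcal C_l}$, and $L_{\mathcal C_l}v_{\mathcal C_l}\ge\kappa v_{\mathcal C_l}$. For $t<t_l$, all gains in this component are at least $\beta/(K(t_l-t))$.

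Lemma 1, applied to $\pm x_{\mathcal C_l}$, gives $\dot W\le-W/(t_l-t)$. Thus $x_{\mathcal C_l}(t_l)=0$, and the same lemma keeps it at zero. Induction gives $x(T)=0$. ∎

**Remark 1.** With synchronized clocks and the gain $\beta/(T-t)$, the slowest mode has a correction proportional to $(T-t)^{\beta\lambda-1}$. Boundedness then already requires $\beta\ge1/\lambda$. For $K=1$, Theorem 2 has the same threshold.

It remains to find the smallest rendezvous sets. Without drift, the answer is a continuous counterpart of the counting bound and cyclic constructions in [8].

**Theorem 3 (Cost of Unknown Offsets).** *For every $K\ge1$, the deadline set of an exact schedule satisfies*
$$
\mu_E(r)\ge(2\delta^{m-1}r)^{1/m}\qquad(r>0), \tag{6}
$$
*and it is uncountable if $m\ge2$. For $K=1$, there is an exact schedule (4) with $\mu_E(r)=O(r^{1/m})$ as $r\to0$.*

*Proof.* Give a largest component the clocks $t+c_i$, where $c_1=0$ and $c_2,\dots,c_m\in[0,\delta]$. By Theorem 1, they have a common deadline. For $m\ge2$, this gives $[0,\delta]\subset E-E$, so $E$ is uncountable.

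The set of real $t$ for which every $t+c_i$ lies within $r$ of $E$ has measure at least $2r$. Integrating over $c_2,\dots,c_m$ gives $\mu_E(r)^m\ge2r\delta^{m-1}$.

For the construction, let $F_i$ be the set of numbers $n+\sum_{k\ge1}b_k2^{-k}$ with $n\in\mathbb Z$, $b_k\in\{0,1\}$, and $b_k=0$ whenever $k\equiv i\pmod m$. This set is closed. Any bounded part of it is covered by $O(2^{n(1-1/m)})$ intervals of length $2^{-n}$.

Given $c_1,\dots,c_m\in2^{-n}\mathbb Z$, choose the binary digits of $t\in[0,1)\cap2^{-n}\mathbb Z$ from position $n$ back to position $1$. Changing digit $k$ of $t$ changes digit $k$ of $t+c_i$ and preserves all less significant digits. We can therefore make that digit zero for $i\equiv k$. This gives $t+c_i\in F_i$ for every $i$.

By approximation and compactness, such a $t\in[0,1]$ exists for all real offsets. Hence $\tau\bigcup_iF_i$ is an $(m,1,\tau)$-rendezvous set, and Theorem 2 applies. ∎

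If $m=1$, then $\tau\mathbb Z$ is a rendezvous set for every $K$, so finitely many deadlines suffice. For the rest of this section, let $m\ge2$ and $K>1$, and define
$$
\sigma(E)=\limsup_{r\to0}\frac{\log\big(r^{-1/m}\mu_E(r)\big)}{\sqrt{\log(1/r)}},
\qquad
\sigma_*=\frac2m\sqrt{(m-1)\log K}.
$$

In the next construction, the clocks take turns narrowing a time interval. This device goes back to [9] and is used for nonlinear maps in [10]. The point here is the choice of scales.

**Lemma 2.** *For every $\tau>0$, there is an $(m,K,\tau)$-rendezvous set each of whose compact subsets $E$ satisfies*
$$
\mu_E(r)=O\Big(r^{1/m}\exp\big(\sigma_*\sqrt{\log(1/r)}\big)\Big)\qquad(r\to0). \tag{7}
$$

*Proof.* Put $a=(\log K)/(m-1)$ and $\ell_k=e^{-ak^2}$. Choose $k_0$ so that $\ell_{k_0}\le\tau$ and $\ell_k\le\ell_{k-1}/(3K)$ for $k>k_0$. Define
$$
\pi_k=\frac{\ell_{k-1}}K-\ell_k,\qquad P_k=[0,\ell_k]+\pi_k\mathbb Z,\qquad
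F_i=\bigcap_{\substack{k>k_0\\k\equiv i\ (\mathrm{mod}\ m)}}P_k,\qquad F=\bigcup_{i=1}^mF_i.
$$

Start from the time interval $J_{k_0}=J$. Suppose that $|J_{k-1}|\ge\ell_{k-1}/K$, and let $i\equiv k$. The interval $\theta_i(J_{k-1})$ has length at least $\pi_k+\ell_k$, so it contains a component of $P_k$. The preimage $J_k\subset J_{k-1}$ of that component has length at least $\ell_k/K$. A point $t\in\bigcap_kJ_k$ has $\theta_i(t)\in F_i$ for all $i$.

Now fix $i$ and a compact set $E\subset F$. For $k\equiv i$, let $n_k$ count the components of $P_k$ that meet $E\cap F_i$. Since $m\ge2$,
$$
n_k\le n_{k-m}\Big(\frac{\ell_{k-m}}{\pi_k}+2\Big)
=n_{k-m}\,K\frac{\ell_{k-m}}{\ell_{k-1}}\big(1+O(e^{-2ak})\big).
$$
The choice of $a$ gives
$$
K\frac{\ell_{k-m}}{\ell_{k-1}}=e^{a(m-1)(2k-m)}=\Big(\frac{\ell_{k-m}}{\ell_k}\Big)^{1-1/m}.
$$
It follows that $n_k=O(\ell_k^{-(1-1/m)})$. For $\ell_{k+m}<r\le\ell_k$,
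$$
\mu_{E\cap F_i}(r)\le3\min\{n_k\ell_k,\ n_{k+m}r\}
\le3(n_k\ell_k)^{1-1/m}(n_{k+m}r)^{1/m}
=O\Big(r^{1/m}\Big(\frac{\ell_k}{\ell_{k+m}}\Big)^{(m-1)/m^2}\Big).
$$
Finally, $\log(\ell_k/\ell_{k+m})=2amk+O(1)$ and $k\le\sqrt{\log(1/r)/a}$. This proves (7), and it also shows that $F$ is null. ∎

To defeat a smaller set, we steer the curve $(\theta_1,\dots,\theta_m)$ around $E^m$. Wherever the set becomes sparse in one coordinate, that clock runs fast and the others run slow. Each change of the fast clock lowers the chance of a hit by a factor close to $K$.

The proof uses two familiar devices: the martingale description of dimension [13], and a layered perturbation of the kind used for laminates [14]. No result from those works is needed.

**Lemma 3.** *If a nonempty compact set $E$ satisfies $\sigma(E)<\sigma_*$, then there are $m$ admissible clocks that never lie in $E$ simultaneously.*

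*Proof.* Choose $K_*\in(1,K)$ and $p>0$ with
$$
\sigma(E)<p<\frac2m\sqrt{(m-1)\log K_*}. \tag{8}
$$
Set
$$
r_k=2^{-\lfloor k^{4/3}\rfloor},\qquad s_k=\log(1/r_k),\qquad\epsilon_k=66K^2k^{-2}.
$$
Then $s_{k+1}-s_k\asymp k^{1/3}$ and $\sqrt{s_k}\asymp k^{2/3}$. Take $k_0\ge2$ so large that $3r_{k_0}\le\delta/4$ and, for all $k\ge k_0$,
$$
r_{k+1}\le r_k/5,\qquad\epsilon_k\le1,\qquad
K_k:=K_*\prod_{k_0\le l<k}(1+\epsilon_l)\le K.
$$
Intervals and cubes of *level $k$* are half-open dyadic ones of side $r_k$. Balls $B(z,r)$ are taken in the maximum norm.

*Step 1: Sparse layers.* Let $\nu_k$ be the uniform probability measure on the $r_k$-neighborhood of $E$. The measure $\nu=\sum_{k\ge2}k^{-2}\nu_k$ has mass less than one. Write $d_k(y)=\nu(I)/r_k$, where $I$ is the level-$k$ interval containing $y$.

For $y\in E$, we have $d_k(y)\ge1/(k^2\mu_E(r_k))$. Hence, by (8), for all large $k$,
$$
\log d_k(y)\ge\frac{s_k}m-p\sqrt{s_k}\qquad(y\in E). \tag{9}
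$$

Call $y\in\mathbb R$ *thin at stage $k$* if $d_{k+1}(y)>k^2d_k(y)$. The thin points form a union of level-$(k+1)$ intervals. By Markov's inequality, they occupy at most a fraction $k^{-2}$ of each level-$k$ interval.

Let $U_k$ be their $5r_{k+1}$-neighborhood. Each thin interval is enlarged by a factor of $11$, and only a level-$k$ interval $I$ and its two neighbors contribute to $U_k\cap I$. Therefore
$$
|U_k\cap I|\le33k^{-2}r_k. \tag{10}
$$

*Step 2: A random curve.* A *$\kappa$-curve* is a curve in $\mathbb R^m$ along which every coordinate increases through all of $\mathbb R$, and along which the increments of any two coordinates have ratio at most $\kappa$.

Let $\Gamma_{k_0}$ be the line $c+\mathbb R\mathbf 1$, where $c_1=0$ and the other $c_j$ are independent and uniform on $[-\delta/4,\delta/4]$. Independently, draw independent uniform indices $i_k\in\{1,\dots,m\}$ for $k\ge k_0$.

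Given the $K_k$-curve $\Gamma_k$, put $i=i_k$. Parametrize the curve as $\gamma(y)$ with $\gamma_i(y)=y$. For $j\ne i$, define $\tilde\gamma_j$ to agree with $\gamma_j$ on $r_k\mathbb Z$ and to satisfy, on each level-$k$ interval $I$,
$$
\tilde\gamma_j'=
\begin{cases}
1/K_k&\text{on }I\cap U_k,\\
c_{j,I}\,\gamma_j'&\text{on }I\setminus U_k.
\end{cases}
$$
The constant $c_{j,I}$ is determined by the endpoint values. Set $\tilde\gamma_i(y)=y$.

By (10), the increment lost on $I\cap U_k$ lies between $0$ and $33Kk^{-2}r_k$. The old increment on $I\setminus U_k$ is at least $r_k/(2K)$. Consequently,
$$
1\le c_{j,I}\le1+\epsilon_k,\qquad
\tilde\gamma_j'\le(1+\epsilon_k)\gamma_j',\qquad
|\tilde\gamma_j-\gamma_j|\le\epsilon_kr_k. \tag{11}
$$
Obtain $\Gamma_{k+1}$ by adding to each $\tilde\gamma_j$, $j\ne i$, an independent constant that is uniform on $[-r_k,r_k]$. This is a $K_{k+1}$-curve.

Stage $k$ moves each point by at most $2r_k$. Viewed as graphs over the first axis, the curves therefore converge uniformly to a $K$-curve $\Gamma$. Its Hausdorff distance from $\Gamma_k$ is at most $3r_k$. In particular, $\Gamma$ meets $[0,\delta]^m$.

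*Step 3: Hitting probabilities.* Condition on the indices $(i_l)$, and define the mean flux measures
$$
V_{k,j}(B)=\mathbb E\int_{\Gamma_k}\mathbf 1_B(z)\,dz_j.
$$
Initially, $V_{k_0,j}$ has density at most $(2/\delta)^{m-1}$.

Suppose that $V_{k,j}$ has density at most $w$ on $B(z,5r_k)$. Take a box $B_i\times B_\perp\subset B(z,5r_{k+1})$, split into coordinate $i=i_k$ and the remaining coordinates. Averaging over the random translation and using (11), we obtain
$$
\begin{aligned}
V_{k+1,j}(B_i\times B_\perp)
&\le\frac{1+\epsilon_k}{(2r_k)^{m-1}}\int_{B_\perp}V_{k,j}\Big(B_i\times B\big(\xi,(1+\epsilon_k)r_k\big)\Big)\,d\xi\\
&\le(1+\epsilon_k)^m\,w\,|B_i\times B_\perp|.
\end{aligned} \tag{12}
$$
The boxes in the integrand lie in $B(z,5r_k)$ because $5r_{k+1}+2r_k\le5r_k$.

If, in addition, $z_i$ is thin at stage $k$, then the $i$th side of $B(z,5r_{k+1})$ lies in $U_k$. On that ball,
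$$
V_{k+1,j}=V_{k+1,i}/K_k\le V_{k+1,i}/K_*\qquad(j\ne i). \tag{13}
$$

List in order the indices $i_l$ for those stages $k_0\le l<k$ at which $z_{i_l}$ is thin. Let $H_k(z)$ be the number of maximal constant runs in this list. It depends on $z$ only through the level-$k$ cube containing $z$. Put
$$
W_k=(2/\delta)^{m-1}\prod_{k_0\le l<k}(1+\epsilon_l)^m,
$$
which is a bounded sequence.

We claim that the density of $V_{k,j}$ on $B(z,5r_k)$ is at most $W_kK_*^{1-H_k(z)}$ if $j$ is the last entry of the list, and at most $W_kK_*^{-H_k(z)}$ otherwise. This follows by induction. If nothing is appended to the list, or its last entry is repeated, (12) suffices. If a different index $i$ is appended, then $H_k$ increases by one. In that case (12) gives the claim for $i$, and (13) gives it for the other indices.

Let $Q$ be a level-$k$ cube and let $z\in Q$. If $\Gamma$ meets $Q$, then $\Gamma_k$ meets $B(z,4r_k)$. Its first coordinate then advances by at least $r_k/K$ inside $B(z,5r_k)$. Applying Markov's inequality and averaging over the indices gives
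$$
\mathbb P(\Gamma\cap Q\ne\emptyset)\le C\,r_k^{m-1}\omega_k(z),
\qquad\omega_k(z):=\mathbb E\,K_*^{-H_k(z)}, \tag{14}
$$
where $C$ does not depend on $k$ or $Q$.

Call $Q$ *cheap* if $r_k^{m-1}\omega_k(z)\le k^{-2}\nu^{\otimes m}(Q)$. By (14), the probability that $\Gamma$ meets a cheap cube of level at least $k_1$ is at most $C\sum_{k\ge k_1}k^{-2}$. For large $k_1$, this is less than one.

*Step 4: Every point of $E^m$ lies in cheap cubes of arbitrarily high level.* Suppose that this fails for some $z\in E^m$, and put $\phi_i(k)=\log d_k(z_i)$. Since $\nu^{\otimes m}(Q)=r_k^m\prod_id_k(z_i)$, for all large $k$,
$$
\sum_i\phi_i(k)\le s_k+2\log k+\log\omega_k(z). \tag{15}
$$
At stage $k$, the quantity $\phi_i$ increases by at most $s_{k+1}-s_k$. If $z_i$ is not thin, it increases by at most $2\log k$. By (9), every $z_i$ is therefore thin infinitely often.

Divide the stages into epochs. Let $q_n=\lceil2m\log(n+2)\rceil$, $k(0)=k_0$ and $b_0=1$. Let $k(n+1)$ be the first $k>k(n)$ for which some $z_i$ with $i\ne b_n$ has been thin at $q_n$ stages in $[k(n),k)$. Let $b_{n+1}$ be such an index $i$. Epoch $n$ is $[k(n),k(n+1))$. These objects are deterministic.

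Say that epoch $n$ *fails* if $b_{n+1}$ is drawn at none of its $q_n$ thin stages in that epoch. Failures are independent and have probabilities $(1-1/m)^{q_n}\le(n+2)^{-2}$.

The sequence $b_1,\dots,b_n$ has $n$ runs. Deleting an entry removes at most two runs, and inserting entries removes none. Thus $H_{k(n)}(z)$ is at least $n$ minus twice the number of failed epochs before $n$. It follows that
$$
\omega_{k(n)}(z)\le K_*^{-n}\prod_{l\ge0}\Big(1+\frac{K_*^2}{(l+2)^2}\Big)=O(K_*^{-n}).
$$
With $S_n=s_{k(n)}$, inequality (15) becomes
$$
\sum_i\phi_i(k(n))\le S_n-n\log K_*+o(\sqrt{S_n}). \tag{16}
$$

We next bound the same sum from below. Let $0\le j\le m-1$, and let $i$ be absent from $b_n,\dots,b_{n+j-1}$. During those $j$ epochs, $z_i$ is thin at $O(\log k(n+j))$ stages. These stages add at most
$$
O\big(k(n+j)^{1/3}\log k(n+j)\big)=o\big(\sqrt{S_{n+j}}\big)
$$
to $\phi_i$. The other stages add at most $o(1)(S_{n+j}-S_n)$, because $2\log k=o(s_{k+1}-s_k)$.

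Apply (9) at $k(n+j)$, and use $\sqrt{S_{n+j}}\le\sqrt{S_n}+(S_{n+j}-S_n)/(2\sqrt{S_n})$. This yields
$$
\phi_i(k(n))\ge\frac{S_n}m+\Big(\frac1m-o(1)\Big)(S_{n+j}-S_n)-(p+o(1))\sqrt{S_n}. \tag{17}
$$

Order the $m$ indices by first appearance in $b_n,b_{n+1},\dots$, putting last any that never appear. The index in position $j+1$ satisfies (17) with that value of $j$. Summing over $j$ and comparing with (16) gives
$$
\Big(\frac1m-o(1)\Big)\sum_{j=1}^{m-1}(S_{n+j}-S_n)+n\log K_*\le(mp+o(1))\sqrt{S_n}.
$$
The sum is therefore $O(\sqrt{S_n})$, so the error on the left can be absorbed on the right. Put $u_n=\sqrt{S_n}$. Since $S_{n+j}-S_n\ge2u_n(u_{n+j}-u_n)$,
$$
\frac2m\sum_{j=1}^{m-1}(u_{n+j}-u_n)+\frac{n\log K_*}{u_n}\le mp+o(1). \tag{18}
$$
In particular, $u_n=O(n)$. Summation by parts then gives, for fixed $j$,
$$
\sum_{n=1}^R\frac{u_{n+j}-u_n}n=j\sum_{n=1}^R\frac{u_n}{n^2}+O(1).
$$
Multiplying (18) by $1/n$ and summing, we obtain
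$$
\sum_{n=1}^R\frac1n\Big[(m-1)\frac{u_n}n+\frac n{u_n}\log K_*\Big]\le(mp+o(1))\log R.
$$
Each bracket is at least $2\sqrt{(m-1)\log K_*}$. Letting $R\to\infty$ contradicts (8).

*Step 5: The clocks.* By Steps 3 and 4, some realization of $\Gamma$ misses $E^m$. Start at a point of $\Gamma\cap[0,\delta]^m$. Parametrize $\Gamma$ by its first coordinate $y$, and change to the time variable defined by $dt=\min_j\gamma_j'(y)\,dy$. Every coordinate now has its rate in $[1,K]$. These coordinates are the required clocks. ∎

**Theorem 4 (Sharp Cost of Clock Drift).** *Under Assumptions 1 and 2, let $m\ge2$ and $K>1$. The minimum of $\sigma(E)$ over the deadline sets of all exact schedules is*
$$
\frac2m\sqrt{(m-1)\log K}.
$$
*It is attained by a schedule (4) whose corrections satisfy (5) and whose deadline set has box dimension $1-1/m$.*

*Proof.* The deadline set of an exact schedule is nonempty by (6). If it had $\sigma(E)<\sigma_*$, we could assign the clocks of Lemma 3 to a largest component, contradicting Theorem 1. Lemma 2 and Theorem 2 give an exact schedule with $\sigma(E)\le\sigma_*$. Its box dimension follows from (6) and (7). ∎

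**Remark 2.** If the agents use different schedules, Theorem 1 and both lower bounds hold for the union of their deadline sets, with the same proofs.

## 4. Performance Evaluations

The evaluations in this section are analytical.

### 4.1. Residual Error with a Single Deadline

Let the agents' graph be strongly connected with $N\ge2$, and let $g$ be the gain of [1] with $t_p\le T$. Take clocks $t+c_i$ with $\min_ic_i=0$ and $\max_ic_i=\epsilon$. Start from $x(0)=v$, where $v>0$ and $Lv=\lambda v$.

Up to time $t_p-2\epsilon$, Lemma 1 places the solution between $v\exp(-\lambda\int\max_ig_i)$ and $v\exp(-\lambda\int\min_ig_i)$. At that time both integrals equal $\beta\log(1/\epsilon)+O(1)$. Afterwards, $\max_ix_i/v_i$ cannot increase.

For a lower bound, apply (3) twice. On $[t_p-2\epsilon,\,t_p-\epsilon/2]$, use the agent with offset $0$. On $[t_p-\epsilon/2,\,T]$, use the agent with offset $\epsilon$. Both gain integrals are $O(1)$. Every solution therefore satisfies
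$$
x_i(T)\asymp\epsilon^{\beta\lambda}\qquad(\epsilon\to0).
$$
Good synchronization thus makes the error small, but no positive offset leaves it zero. The schedule of Theorem 2 gives $x(T)=0$.

### 4.2. Time Spent at High Gain

Suppose that $1/g$ is Lipschitz with constant $1/\beta$. Then $1/g$ vanishes on $E$, so
$$
|\{g\ge M\}|\ge\mu_E(\beta/M)-2\beta/M.
$$
For the schedule (4) and $M>\alpha$, the same measure is at most $\mu_E(\beta/(M-\alpha))$.

A synchronized design spends a time of order $1/M$ above the level $M$. For $m\ge2$, and among schedules with Lipschitz reciprocal, unknown offsets raise the optimal order to $M^{-1/m}$. Drift adds the factor $\exp((\sigma_*+o(1))\sqrt{\log M})$, in the upper-limit sense of Theorem 4.

### 4.3. The Sensing Topologies of [1]

| Sensing graph | $m$ | Least box dimension of the deadline set | $\sigma_*/\sqrt{\log K}$ |
|---|---|---|---|
| Four agents | 4 | $3/4$ | $\sqrt3/2$ |
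| Four agents, with agent 3 removed | 3 | $2/3$ | $2\sqrt2/3$ |
| Six agents | 6 | $5/6$ | $\sqrt5/3$ |

A spanning tree of any of these graphs has $m=1$ and needs only finitely many deadlines. The fractal cost comes entirely from the links that close cycles.

## 5. Concluding Remarks

A linear distributed observer with a scheduled scalar gain can estimate a stationary target exactly, with bounded corrections, despite bounded clock offsets and drift. If the agents' graph has a cycle, the single deadline must be replaced by an uncountable set. The least box dimension of that set is $1-1/m$, and Theorem 4 gives the exact leading cost of drift beyond that power law.

The analysis assumes noise-free measurements and unlimited gain, so the practical limitations described in [5] remain. The sharp cost of unequal but constant clock rates is left open, as is the corresponding problem for leaderless consensus.

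## References

[1] L. Gopikannan, S. R. Kumar, and A. Sinha, "Predefined-time one-shot cooperative estimation, guidance, and control for simultaneous target interception," arXiv:2601.07744, 2026.

[2] Y. Song, Y. Wang, J. Holloway, and M. Krstić, "Time-varying feedback for regulation of normal-form nonlinear systems in prescribed finite time," *Automatica*, vol. 83, 2017.

[3] Y. Wang, Y. Song, D. J. Hill, and M. Krstić, "Prescribed-time consensus and containment control of networked multiagent systems," *IEEE Trans. Cybern.*, vol. 49, 2019.

[4] L. Mudrik, I. Kaminer, S. Kragelund, and A. H. Clark, "Prescribed-time distributed generalized Nash equilibrium seeking," arXiv:2603.16865, 2026.

[5] R. Aldana-López, R. Seeber, H. Haimovich, and D. Gómez-Gutiérrez, "On inherent limitations in robustness and performance for a class of prescribed-time algorithms," *Automatica*, vol. 158, 2023.

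[6] A. Shakouri, "On the prescribed-time attractivity and frozen-time eigenvalues of linear time-varying systems," *Automatica*, vol. 140, 2022.

[7] O. F. Abdel Aal, J. Chen, J. Viola, and Y. Chen, "Fundamental limits of prescribed-time regulation: Gain budgets, accuracy frontiers, and arrival costs," arXiv:2610.17484, 2026.

[8] N. Alon, B. Bukh, and B. Sudakov, "Discrete Kakeya-type problems and small bases," *Israel J. Math.*, vol. 174, 2009.

[9] R. O. Davies, J. M. Marstrand, and S. J. Taylor, "On the intersections of transforms of linear sets," *Colloq. Math.*, vol. 7, 1960.

[10] U. Molter and A. Yavicoli, "Small sets containing any pattern," *Math. Proc. Cambridge Philos. Soc.*, vol. 168, 2020.

[11] S. E. Newhouse, "The abundance of wild hyperbolic sets and non-smooth stable sets for diffeomorphisms," *Publ. Math. IHÉS*, vol. 50, 1979.

[12] A. Berman and R. J. Plemmons, *Nonnegative Matrices in the Mathematical Sciences*. SIAM, 1994.

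[13] J. H. Lutz, "Dimension in complexity classes," *SIAM J. Comput.*, vol. 32, 2003.

[14] S. Müller, "Variational models for microstructure and phase transitions," in *Calculus of Variations and Geometric Evolution Problems*, Lecture Notes in Mathematics, vol. 1713. Springer, 1999.
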